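# How much must the concentrations vary? Minimax estimation of a normal component in a semiparametric model of mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ observations from a mixture with known varying concentrations. One component is an arbitrary non-degenerate normal law in $\mathbb R^d$, and the others are completely unknown. The minimax risk in total variation is found up to constant factors for all $N$ and $d$. We assume that the number of components is fixed, that the mean concentration of the normal component is bounded below, and that the Gram matrix of the other concentrations is uniformly non-degenerate. The full Gram matrix may be arbitrarily close to singular. The answer depends on the least squares fit of the constant 1 by the concentrations of the unknown components. Let $V$ be its residual sum of squares. If all fitted coefficients are non-negative, uniformly consistent estimation is possible if and only if $N/d^2\to\infty$ and $V/d\to\infty$. If some coefficient is negative and bounded away from zero, it is possible if and only if $N/d^2\to\infty$ and $V\to\infty$, however slowly. The transition between these regimes is also determined.

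*2020 Mathematics Subject Classification.* Primary 62C20, 62G05; Secondary 62H12, 60G15.

*Key words and phrases.* Mixture with varying concentrations, minimax risk, weak identification, Gaussian chaos.

## 1. Introduction

Suppose that each respondent in a poll answers $d$ questions but does not reveal his or her vote. The returns of the respondent's district give the probabilities $p_j^1,\dots,p_j^M$ of the $M$ possible choices. The answer vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ are modelled as independent, with laws
$$P_j=\sum_{m=1}^Mp_j^mF_m. \tag{1}$$
Doronin [11] studies this model when some components are parametric, for instance normal, and the rest are unspecified. We take $F_1$ to be normal with unknown mean and covariance matrix, and we assume nothing about $F_2,\dots,F_M$.

The components can be separated because the concentrations differ between districts. We ask how much they must differ. Fit the constant 1 by the concentrations of the unknown components:
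$$V:=\min_{\beta}\sum_{j=1}^N\Big(1-\sum_{m=2}^M\beta_mp_j^m\Big)^2 . \tag{2}$$
The theory of estimating equations [11, 16] treats $V$ of order $N$ and a parameter of fixed dimension. So does the efficiency theory of Ma and Wang [15] for nonparametric components. The Cramér–Rao bound for our problem is of order $d^2/V$ (Remark 2.1), which suggests that $V$ must exceed the number of parameters. We show that for a large class of concentrations the required $V$ does not depend on the dimension at all.

Let $\beta$ be the minimizer in (2), and put
$$\gamma:=\max\{0,-\beta_2,\dots,-\beta_M\},\qquad \lambda:=\log(e+1/\gamma)\in[1,\infty],\qquad \ell:=\log(e+N/d^2).$$
Assume that the mean of the $p_j^1$ is bounded below and that the Gram matrix of the other concentrations is uniformly non-degenerate. Our main result, Theorem 3.9, states that for fixed $M$ the minimax squared total variation risk for $F_1$ is of the exact order
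$$\rho:=\min\left\{1,\ \frac{d^2}{V},\ \frac1\ell+\min\left[\sqrt{\frac dV},\ \Big(\frac\lambda V\Big)^{1/3}+\frac{\lambda}{\log(eN)}\right]\right\}. \tag{3}$$
In particular, if $\gamma$ is bounded away from zero, the risk is of order
$$\min\{1,\ d^2/V,\ V^{-1/3}+1/\ell\}.$$
Provided $N/d^2\to\infty$, all $d(d+3)/2$ parameters can then be estimated consistently as soon as $V\to\infty$. If $\gamma=0$, one needs $V/d\to\infty$.

The sign of $\beta_m$ matters for the following reason. Pooling the sample always estimates a finite measure that lies above $F_1$. If $\beta_m<0$, another weighting of the sample estimates $F_1-F_m/(1+|\beta_m|)$, which lies below $F_1$ and has positive mass. Both are estimated with an accuracy governed by $N$ rather than $V$. We prove that the normal laws lying between two such envelopes have metric entropy bounded independently of $d$. The variation $V$ is then needed only to choose from a finite list. A negative coefficient can occur only if $M\ge3$.

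The closest earlier work is that of Chen, Compton, Kane, and Li [5] on the semi-verified model of [3], in which a large contaminated sample is accompanied by about $V$ clean observations. This corresponds to $M=2$, and hence to $\gamma=0$. For a *known* covariance matrix and large enough $N$, they obtain squared error $V^{-1/2}$. We borrow their plan of forming a list and selecting from it, and their use of maximum likelihood cells. For unknown covariance, the short lists of Ivkov and Kothari [14] give only a coarse approximation. Our lower bound shows that the dimension-free conclusion of [5] fails for unknown covariance when $\gamma=0$. The main point of this paper is that a lower envelope restores it.

Two-sided density bounds also occur under realizable contamination [9], but there the two envelopes are proportional to each other. Integrals of upper envelopes of normal location families are studied in [18]. Our entropy bound is related to Talagrand's minoration for Gaussian chaos [20], which has the same exponent; see [1] for a recent operator norm version. Those results start from the supremum over the whole family. We must instead work with one-sided conditions on small subfamilies, since these are what a finite sample verifies.

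Section 2 collects notation and known results. Section 3 contains the proofs. Section 4 returns to the election example.

## 2. Notation and previous results

Let $p$ be the $N\times M$ matrix of concentrations, $M\ge2$. Its rows are probability vectors, and its columns are $p^1,\dots,p^M$. Put $\Gamma_N:=p^Tp/N$ and $Q:=(p^2,\dots,p^M)$. We assume that, for some $\alpha\in(0,1)$,

**(a1)** $N^{-1}\sum_jp_j^1\ge\alpha$;

**(a2)** $N^{-1}Q^TQ\ge\alpha I$.

Write $r:=\mathbf 1-Q\beta$, so that $V=|r|^2\le N$. By (a2), $|\beta|\le\alpha^{-1/2}$. Since the columns of $p$ sum to $\mathbf 1$, $V$ is the squared distance from $p^1$ to the span of the other columns. Thus $V=N/(\Gamma_N^{-1})_{11}$ if $\Gamma_N$ is invertible. We use the convention $1/0=\infty$.

Let $\mathcal G$ be the set of non-degenerate normal laws in $\mathbb R^d$, identified with their densities. The standard normal density is $\varphi$, and $Z,Z',Z_1,\dots$ are independent standard normal vectors. We write TV and KL for the total variation distance and the Kullback–Leibler divergence. The minimax risk is
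$$\mathcal R:=\inf_{\hat F}\ \sup_{F_1\in\mathcal G,\ F_2,\dots,F_M}\mathsf E\,\mathrm{TV}(\hat F,F_1)^2 .$$

*Remark 2.1.* Parametrize $\mathcal G$ smoothly as $\{f_\theta\}$, and consider the submodel $F_1=f_\theta$, $F_m=f_{(1-\beta_m)\theta}$. At $\theta=0$ the score of $\xi_j$ is $r_j$ times the score of $f_\theta$. Hence the sample carries the Fisher information of $V$ pure observations. An unbiased estimator therefore has quadratic risk at least $d(d+3)/(2V)$ in the Fisher metric at this point.

A *quadric set* is a set $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most two. Its *rank* is the rank of the Hessian of $q$. We use the following known facts, in which $c$ and $C$ are absolute constants.

**(F1)** If a class $\mathcal A$ has VC dimension at most $v$, where $v\ge1$, then for every $a\in\mathbb R^N$
$$\mathsf E\sup_{B\in\mathcal A}\Big|\sum_ja_j\big(\mathbb I_B(\xi_j)-P_j(B)\big)\Big|^2\le Cv|a|^2 .$$
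This follows by symmetrization and chaining, using the uniform covering bound [21, Theorem 2.6.4] for the measure $\sum_j a_j^2\delta_{\xi_j}/|a|^2$. Quadric sets have VC dimension at most $Cd^2$. Those of rank at most $s$, $s\ge1$, have VC dimension at most $Csd$ by [12]. Taking intersections of at most $n$ sets multiplies these bounds by at most $Cn^2$. All these classes have Borel parametrizations, so the suprema are universally measurable.

**(F2)** (Yatracos; see [7, Chapter 6].) Let $\mathcal C\subset\mathcal G$ be countable, and let $\mathcal Y$ consist of the sets $\{f>g\}$, $f,g\in\mathcal C$. Let $\hat F$ be a signed measure. If $\hat f\in\mathcal C$ minimizes $\sup_{B\in\mathcal Y}|f(B)-\hat F(B)|$ to within $\zeta$, then
$$\mathrm{TV}(\hat f,F_1)\le3\inf_{f\in\mathcal C}\mathrm{TV}(f,F_1)+2\sup_{B\in\mathcal Y}|\hat F(B)-F_1(B)|+\zeta .$$

**(F3)** If $z_1,\dots,z_J$ are $\delta$-separated vectors, then $\mathsf E\max_iz_i\cdot Z\ge c\delta\sqrt{\log J}$ (Sudakov). A standard Gaussian matrix with at most $k$ rows and $16k$ columns has least singular value at least $\sqrt k$ with probability at least $3/4$ [6, Theorem II.13].

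**(F4)** For continuous $v\ge0$, Maurey's inequality [17] and Jensen's inequality give
$$\mathsf E\inf_z\{v(z)+|Z-z|^2/4\}\le-\log\mathsf Ee^{-v(Z)}.$$

**(F5)** The $d\times d$ matrices of rank at most $k$ and Frobenius norm at most 1 have a $\delta$-net of size $(C/\delta)^{Ckd}$, $0<\delta<1$ [2, Lemma 3.1]. For $1\le k\le n$ there are at least $\max(2,e^{ckn})$ orthogonal projections of rank at most $k$ in $\mathbb R^n$ that are $c\sqrt k$-separated in Frobenius norm [19]. (If $k>n/2$, use rank $\lfloor n/2\rfloor$; if $n=1$, use 0 and 1.)

**(F6)** By [8, Theorem 1.1],
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge c\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}.$$

## 3. Minimax estimation

### 3.1. Inequalities for quadratic forms

Let $\theta=(A,b)$, where $A$ is a symmetric matrix and $b$ is a vector. Put
$$\|\theta\|^2:=\|A\|_F^2+|b|^2,\qquad Y_\theta(x):=\tfrac12(x^TAx-\operatorname{tr}A),\qquad X_\theta(x):=Y_\theta(x)+b\cdot x .$$
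We also write $\theta[x]:=(Ax,b)$. Then $\mathsf E|\theta[Z]|^2=\|\theta\|^2$ and $\mathsf E|\theta[Z]|^4\le3\|\theta\|^4$.

If $I-A>0$, let $f_\theta$ be the normal density proportional to $\varphi e^{X_\theta}$. Its covariance is $\Sigma=(I-A)^{-1}$, its mean is $\mu=\Sigma b$, and
$$\log(f_\theta/\varphi)=X_\theta-\mathrm{KL}(\varphi\|f_\theta). \tag{4}$$
Let $\Theta(D):=\{\theta:\|\theta\|\le D,\ I-A\ge I/D\}$. For a subspace $E$, let $\Pi_E$ be the orthogonal projection, and let $\Psi_E(\theta)$ be the parameter of the marginal of $f_\theta$ on $E$. A pair $(A,b)$ is *carried by* $E$ if $b$ and the range of $A$ lie in $E$.

**Lemma 3.1.** (i) *If $\int\min(f_\theta,\varphi)\ge\omega>0$, then $\theta\in\Theta(D)$ with $D$ depending only on $\omega$.*

(ii) *There is $C=C(D)$ such that, for $\theta,\theta'\in\Theta(D)$ and every $E$,*
$$\mathrm{KL}(f_\theta\|f_{\theta'})\le C\|\theta-\theta'\|^2,\qquad\|\Psi_E(\theta)-\Psi_E(\theta')\|\le C\|\theta-\theta'\|,\qquad\Psi_E(\theta)\in\Theta(C).$$

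(iii) *If $\sigma$ is carried by $E$, then $\Psi_E(\theta+\sigma)=\Psi_E(\theta)+\sigma$ whenever both sides are defined.*

*Proof.* (i) Let $s_i^2$ be the eigenvalues of $\Sigma$. In its eigenbasis,
$$\omega\le\int\sqrt{f_\theta\varphi}=\prod_i\Big(\frac{2s_i}{1+s_i^2}\Big)^{1/2}\exp\Big(-\frac{\mu_i^2}{4(1+s_i^2)}\Big).$$
Every factor is at most 1, so the $s_i$ are bounded away from $0$ and $\infty$. Taking logarithms then bounds $\sum_i(s_i-1)^2+|\mu|^2$.

(ii) We have $\Sigma-\Sigma'=\Sigma(A-A')\Sigma'$. Hence the correspondence $\theta\leftrightarrow(\Sigma,\mu)$ is Lipschitz in both directions, uniformly in the dimension, as long as $\|\Sigma\|_{op}$, $\|\Sigma^{-1}\|_{op}$, and $|\mu|$ are bounded. Passing to a marginal compresses $(\Sigma,\mu)$ to $E$. This preserves those bounds and does not increase distances. Also $\Psi_E(0)=0$. The first inequality follows from the explicit formula for the divergence of normal laws.

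(iii) The factor $e^{X_\sigma(x)}$ depends only on $\Pi_Ex$. □

Fix an integer $k\ge1$. Given $\theta=(A,b)$, let $E$ be spanned by eigenvectors of $A$ for the $\min(k,d)$ eigenvalues largest in absolute value. Break ties in the same way for $A$ and $-A$. The *head* and the *tail* of $\theta$ are the orthogonal pairs
$$\sigma(\theta):=(A\Pi_E,\Pi_Eb),\qquad\tau(\theta):=\theta-\sigma(\theta).$$

The next lemma will show that an upper envelope controls the tails. Its proof uses the soft maximum, as in Chatterjee's proof of the Sudakov–Fernique inequality [4].

**Lemma 3.2.** *Let $4\le L\le e^{k/12}/2$. If $\theta_1,\dots,\theta_L$ satisfy $\|\tau(\theta_i-\theta_j)\|\ge\delta>0$ for $i\ne j$, then*
$$\mathsf E\max_iX_{\theta_i}(Z)\ge\delta\sqrt{\log L}/384 .$$

*Proof. A small ball bound.* Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $t\in[1/2,1]$. Take $\theta=(A,b)$ with $\tau(\theta)\ne0$, and put $u:=k/\|\tau(\theta)\|^2$. Let $s_i$ be the eigenvalues of $A$, with $|s_1|\ge|s_2|\ge\dots$. In the eigenbasis,
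$$\mathsf Ee^{-u|AW_t+b|^2}=\prod_i(1+2tus_i^2)^{-1/2}\exp\Big(-\frac{ub_i^2}{1+2tus_i^2}\Big).$$
If $us_k^2\ge1$, each of the first $k$ factors is at most $2^{-1/2}<e^{-1/3}$. Otherwise each factor with $i>k$ is at most $\exp(-u(s_i^2+b_i^2)/3)$. In both cases the product is at most $e^{-k/3}$. Therefore
$$\mathsf P\{|AW_t+b|^2\le\|\tau(\theta)\|^2/6\}\le e^{-k/6}.$$
Put $v_i(t):=A_iW_t+b_i$. By the union bound, for each $t\in[1/2,1]$,
$$\mathsf P\{|v_i(t)-v_j(t)|^2\ge\delta^2/6\text{ for all }i\ne j\}\ge3/4. \tag{5}$$

*The soft maximum.* The martingales $M_i(t):=\int_0^tv_i\cdot dW$ satisfy $M_i(1)=X_{\theta_i}(W_1)$. Put
$$\kappa:=\frac{\sqrt{\log L}}\delta,\qquad\Phi:=\frac1\kappa\log\sum_ie^{\kappa M_i},\qquad w_i:=e^{\kappa(M_i-\Phi)}.$$
Itô's formula gives
$$\mathsf E\Phi(t)-\Phi(0)=\frac\kappa4\int_0^t\mathsf E\sum_{i,j}w_iw_j|v_i-v_j|^2\,ds\ge0. \tag{6}$$
Let $B_t:=\{\max_iw_i(t)\ge1/2\}$. We have $\max_iM_i=\Phi+\kappa^{-1}\log\max_iw_i$ and $\max_iw_i\ge1/L$. Since $\max_iM_i$ is a submartingale, for every $t\le1$
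$$\mathsf E\max_iM_i(1)\ge\mathsf E\Phi(t)-\Phi(0)+\kappa^{-1}\log(L/2)\,\mathsf P(B_t).$$

If $\mathsf P(B_t)\ge1/2$ for some $t$, the right side is at least $\delta\sqrt{\log L}/4$. Otherwise, for each $t\in[1/2,1]$, with probability at least $1/4$ the event in (5) holds and $\sum_{i\ne j}w_iw_j\ge1/2$. Then (6) at $t=1$ is at least $\kappa\delta^2/384$. □

An upper envelope cannot control the heads. For example, $\sqrt2\varphi$ dominates $\mathcal N(0,I-zz^T/2)$ for every unit vector $z$. The following lemma brings in the lower envelope. The factor $\sqrt\lambda$, rather than $\lambda$, is what makes (3) sharp.

**Lemma 3.3.** *Let $\theta_0=0$ and $\theta_1,\dots,\theta_n\in\Theta(D)$. Suppose that, for some $1\le\lambda<\infty$,*
$$\int\max_{0\le i\le n}f_{\theta_i}\le\Lambda,\qquad\int\min_{0\le i\le n}f_{\theta_i}\ge e^{-\lambda}/\Lambda .$$
*Then there is a function $w\ge0$ with $\mathsf Ew(Z)\le C(D,\Lambda)$ such that, for all $x$ and all $t\ge0$,*
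$$\mathsf E\max_{i:\,|Y_{\theta_i}(x)|\le t}\ \theta_i[x]\cdot(Z,Z')\le\sqrt\lambda\,(w(x)+2t).$$

*Proof.* Write $X_i$, $Y_i$ for $X_{\theta_i}$, $Y_{\theta_i}$. Define the non-negative functions
$$\bar u:=\max_iX_i,\qquad u:=\max_iY_i,\qquad v:=\max_i(-Y_i).$$
By (4) and Lemma 3.1, $\mathsf Ee^{\bar u(Z)}\le C$. Since $2u(x)\le\bar u(x)+\bar u(-x)$, also $\mathsf Ee^{u(Z)}\le C$.

*Removing the means.* Let $f_i^\circ:=f_{(A_i,0)}$. Symmetry and log-concavity give
$$f_i^\circ\big((x+y)/2\big)\ge\sqrt{f_{\theta_i}(x)f_{\theta_i}(-y)}.$$
By the Prékopa–Leindler inequality, $\int\min_if_i^\circ\ge\int\min_if_{\theta_i}$. Since $f_i^\circ\le\varphi e^{Y_i}$ by (4), we obtain
$$\mathsf Ee^{-v(Z)}\ge e^{-\lambda}/\Lambda. \tag{7}$$

*The mean of $v$.* Put $U(x):=2\log\mathsf E\exp u\big((x+Z)/\sqrt2\big)$. By Jensen's inequality, $\mathsf EU(Z)\le C$. A change of measure and Jensen's inequality give $\log\mathsf Ee^{\psi(Z)}\ge\mathsf E\psi(Z+h)-|h|^2/2$. With $\psi(z)=Y_i((x+z)/\sqrt2)$ this yields
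$$Y_i(x+h)\le U(x)+|h|^2\qquad\text{for all }i,x,h.$$
Since $Y_i(x)=2Y_i(x+h)-Y_i(x+2h)+h^TA_ih$, it follows that
$$v(x)\le U(x)+2v(x+h)+(4+D)|h|^2 .$$
Minimize over $h$ and apply (F4) and (7). We get $\mathsf Ev(Z)\le C\lambda$.

*An unbalanced rotation.* Let $s:=(2\lambda)^{-1/2}$ and $a:=\sqrt{1-s^2}$, so that $as\ge1/(2\sqrt\lambda)$. We have
$$Y_i(ax+sy)=a^2Y_i(x)+as\,y\cdot A_ix+s^2Y_i(y),\qquad\mathsf EX_i(aZ+sy)=s\,b_i\cdot y+s^2Y_i(y).$$
Hence
$$y\cdot A_ix\le2\sqrt\lambda\,\big[u(ax+sy)+|Y_i(x)|+s^2v(y)\big],$$
$$y\cdot b_i\le2\sqrt\lambda\,\big[\mathsf E\bar u(aZ+sy)+s^2v(y)\big].$$
The lemma follows with $w(x):=2\mathsf Eu(ax+sZ)+2\mathsf E\bar u(Z)+4s^2\mathsf Ev(Z)$. □

### 3.2. Normal laws between two envelopes

Put $L_k:=\lfloor e^{k/12}/2\rfloor$ and, for finite $\lambda\ge1$, $n_k:=\lceil e^{\lambda k}\rceil$. Consider the following conditions on a set $S\subset\mathcal G$. Repetitions among the chosen members are allowed.

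**(b1)** Any $L_k$ members of $S$ satisfy $\int\max_if_i\le\Lambda$.

**(b2)** For any $n_k+1$ members of $S$ and any affine surjection $\mathbb R^d\to\mathbb R^s$ with $1\le s\le kn_k$, the image densities $\tilde f_i$ satisfy $\int\max_i\tilde f_i\le\Lambda$ and $\int\min_i\tilde f_i\ge e^{-\lambda}/\Lambda$.

Both conditions are affine invariant, and both persist when $k$ is decreased.

**Theorem 3.4.** *There are $k_0$ and $C$, depending only on $\Lambda$, such that the following holds for $k\ge k_0$. Under* (b1)*, the set $S$ has a total variation net of radius $C/\sqrt k$ with at most $e^{Ckd}$ points. Under* (b1) *and* (b2)*, it has such a net with at most $e^{C\lambda k^2}$ points.*

*Proof. Reduction to bounded parameters.* We begin with an overlap argument of the kind used in [10]. Let $l:=\lfloor2\Lambda\rfloor+1$, and take $k_0$ so large that $L_{k_0}\ge\max(l,4)$. If $l$ members of $S$ had pairwise overlaps $\int\min(f_i,f_j)\le1/l$, then
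$$\int\max_if_i\ge l-\binom l2\frac1l>\Lambda,$$
contrary to (b1). Thus $S$ splits into fewer than $l$ clusters, each of whose members has overlap above $1/l$ with a centre belonging to $S$.

It suffices to treat one cluster. After an affine change of variables its centre is $\varphi$. By Lemma 3.1 its parameters lie in $\Theta(D)$ with $D=D(\Lambda)$. By the same lemma and Pinsker's inequality, it suffices to find a net in the norm $\|\cdot\|$.

*Reduction to one scale.* Let $\varepsilon_k:=C_2/\sqrt k$. The constant $C_2$ is chosen last, and the other constants in the argument do not depend on it. Let $H(k)$ be $kd$ or $\lambda k^2$, according to the case. We shall prove, for $k\ge k_0$, that
$$\log|\mathcal B|\le CH(k) \tag{8}$$
for every $\varepsilon_k$-separated subset $\mathcal B$ of the cluster of diameter at most $3\varepsilon_k$.

This is enough. Let $\nu(k)$ be the least size of an $\varepsilon_k$-net of the cluster. If $C_2\ge2D\sqrt{k_0}$, then $\nu(k)=1$ for $k<k_0$. For $k\ge k_0$, a ball of radius $\varepsilon_{\lceil k/2\rceil}$ has diameter at most $3\varepsilon_k$. So (8) gives $\log\nu(k)\le\log\nu(\lceil k/2\rceil)+CH(k)$, and summing a geometric series gives $\log\nu(k)\le CH(k)$.

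*The tails.* By (4), Jensen's inequality, and (b1), any $L_k$ parameters in the cluster satisfy $\mathsf E\max_iX_{\theta_i}(Z)\le C$. By Lemma 3.2 there is $C_1$ such that no $L_k$ of them have all pairwise tails $\|\tau(\theta_i-\theta_j)\|$ at least $C_1/\sqrt k$.

Take a maximal subset of $\mathcal B$ with this pairwise property. It yields $\theta_*\in\mathcal B$ and $\mathcal B'\subset\mathcal B$ such that
$$|\mathcal B'|\ge|\mathcal B|/L_k,\qquad\|\tau(\theta-\theta_*)\|\le C_1/\sqrt k\quad\text{for }\theta\in\mathcal B'.$$
If $C_2\ge4C_1$, the heads $\sigma(\theta-\theta_*)$, $\theta\in\mathcal B'$, are $\varepsilon_k/2$-separated. They have norm at most $3\varepsilon_k$, and their matrices have rank at most $k$. Now (F5) and a volume bound for the vector parts prove (8) with $H(k)=kd$.

*The action of a head on a random vector.* Assume (b2), and put $n:=n_k$. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\mathcal B'$, and let $\sigma_i:=\sigma(\theta_i-\theta_*)$. Fix a small absolute constant $\delta>0$. We claim that, for large $C_3$ and $k_0$,
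$$\mathsf P\Big\{\min_{j\ge2}|\sigma_1[Z]-\sigma_j[Z]|>C_3/\sqrt k\Big\}\le\delta. \tag{9}$$
Call $i$ *isolated* if $|\sigma_i[Z]-\sigma_j[Z]|>C_3/\sqrt k$ for all $j\ne i$. By exchangeability, the probability in (9) is the expected proportion of isolated indices. We bound it conditionally on the $\theta_i$.

All the $\sigma_i$ are carried by a subspace $E$ of dimension at most $kn$. For large $k_0$ we have $\theta_*+\sigma_i\in\Theta(2D)$, because this point is within $C_1/\sqrt k$ of $\theta_i$. By Lemma 3.1,
$$\tilde\theta_i:=\Psi_E(\theta_i)=\Psi_E(\theta_*)+\sigma_i+\tau_i,\qquad\|\tau_i\|\le C/\sqrt k,\qquad\tilde\theta_i\in\Theta(C).$$
Since $\varphi\in S$, condition (b2) lets us apply Lemma 3.3 in the space $E$ to $0,\tilde\theta_1,\dots,\tilde\theta_n$.

Put $x:=\Pi_EZ$, so that $\sigma_i[Z]=\sigma_i[x]$. Call $i$ *good* if $|Y_{\tilde\theta_i}(x)|\le t$ and $|\tau_i[x]|\le t/\sqrt k$. By Markov's inequality, each index fails to be good with probability at most $C/t$. Likewise $\mathsf P\{w(x)>t\}\le C/t$.

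Suppose that $w(x)\le t$ and that $J\ge1$ indices are both good and isolated. The corresponding vectors $\tilde\theta_i[x]$ are $(C_3-2t)/\sqrt k$-separated. Lemma 3.3 and (F3) give
$$c\,(C_3-2t)\sqrt{(\log J)/k}\le3t\sqrt\lambda .$$
If $C_3$ is a large multiple of $t$, then $J\le e^{\lambda k/2}\le ne^{-k/2}$. The expected proportion of isolated indices is therefore at most $C/t+e^{-k/2}$. Taking $t$ and $k_0$ large proves (9).

*Recovering the range of a head.* We use the randomized range finder of [13], with approximate matrix–vector products. Let $m:=16k$, and let $\mathbf Z$ be the matrix with columns $Z_1,\dots,Z_m$. Write $\sigma_1=(A,b)$. For $i\le m$, let $(y_i,z_i)$ be the point nearest to $(AZ_i,b)$ among the $n$ points
$$0,\ \sigma_2[Z_i],\ \dots,\ \sigma_n[Z_i].$$
By (9) and the Cauchy–Schwarz inequality, its mean squared error is at most
$$\Delta^2:=C_3^2/k+9\sqrt{3\delta}\,\varepsilon_k^2 .$$
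We choose $\delta$ small and $C_2$ large so that $27\Delta\le\varepsilon_k/8$.

Let $\mathbf y:=(y_1,\dots,y_m)$. Let $O$ be a matrix with at most $k$ orthonormal columns, depending only on $\theta_1$, such that $A=AOO^T$. By Markov's inequality and (F3), with probability at least $1/2$ we have
$$\|\mathbf y-A\mathbf Z\|_F^2\le128k\Delta^2,\qquad|z_1-b|^2\le8\Delta^2,\qquad s_{\min}(O^T\mathbf Z)\ge\sqrt k .$$
Let $\Pi$ be the projection onto the span of $y_1,\dots,y_m,z_1$. On this event $A=A\mathbf Z(O^T\mathbf Z)^+O^T$, where $+$ denotes the pseudo-inverse. Hence
$$\|(I-\Pi)A\|_F=\|(I-\Pi)(A\mathbf Z-\mathbf y)(O^T\mathbf Z)^+O^T\|_F\le12\Delta .$$
Since $A$ is symmetric,
$$\|(A,b)-(\Pi A\Pi,\Pi b)\|\le27\Delta\le\varepsilon_k/8. \tag{10}$$

*Counting.* By Fubini's theorem, we can fix $\mathbf Z,\theta_2,\dots,\theta_n$ so that (10) holds for at least half of the values $\theta_1\in\mathcal B'$. The projection $\Pi$ then takes at most $n^m$ values. For each value, the pairs $(\Pi A\Pi,\Pi b)$ satisfying (10) are $\varepsilon_k/4$-separated. They lie in a ball of radius $3\varepsilon_k$ in a space of dimension at most $(m+2)^2$. Thus
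$$|\mathcal B'|\le2n^m\,25^{(m+2)^2}\le e^{C\lambda k^2}.$$
This proves (8) in the second case. □

### 3.3. The estimator

From now on, constants depend only on $\alpha$ and $M$. We split the sample into a part $T$ that estimates the envelopes and a part that selects from the list.

**Lemma 3.5.** *Assume* (a1), (a2), *$V>0$, and $N\ge N_0(\alpha,M)$. There are a set $T\subset\{1,\dots,N\}$ and weight vectors, depending only on $p$, with the following properties.*

(i) *$a$ vanishes on $T$, $|a|^2\le2/V$, and $\sum_ja_jP_j=F_1$.*

(ii) *$a^+$ vanishes outside $T$, $|a^+|^2\le C/N$, $\sum_ja_j^+P_j\ge F_1$, and $\sum_ja_j^+\le4/\alpha$.*

(iii) *If $\gamma\ge N^{-1/4}$, there is also $a^-$ vanishing outside $T$ with $|a^-|^2\le C/N$, $\sum_ja_j^-P_j\le F_1$, and $\sum_ja_j^-\ge e^{-\lambda}/2$.*

*Proof.* Let $h_j$ be the diagonal entries of the projection onto the column space of $p$. Their sum is at most $M$. Include each index in $T$ independently with probability $1/(8M)$. Let $p_T$ and $Q_T$ consist of the rows indexed by $T$, and put $\Gamma':=(8M/N)p_T^Tp_T$. By Markov's inequality, with probability at least $1/2$,
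$$\sum_{j\in T}h_j\le\frac12,\qquad\|\Gamma'-\Gamma_N\|_F^2\le\frac{32M}N. \tag{11}$$
Fix such a set $T$.

(i) For every $z\in\mathbb R^M$ we have $(pz)_j^2\le h_j|pz|^2$. So the rows outside $T$ carry at least half of $|pz|^2$. The residual $r'$ of the fit (2) on those rows therefore satisfies $|r'|^2\ge V/2$. Take $a:=r'/|r'|^2$. Then $Q^Ta=0$ and $\sum_ja_j=1$, as required.

(ii) Take $a_j^+:=1/\sum_{i\in T}p_i^1$ for $j\in T$. The first row of $\Gamma'$ sums to $(8M/N)\sum_{i\in T}p_i^1$, and all its entries sum to $8M|T|/N$. The bounds follow from (a1) and (11).

(iii) Let $\beta'$ be the coefficients of the fit (2) on $T$. By (a2) and (11), $|\beta'-\beta|\le C/\sqrt N$. Hence $\beta_m'\le-\gamma/2$ for some $m$. Let $e_m$ be the corresponding coordinate vector, and put
$$a^-:=-\frac{Q_T(Q_T^TQ_T)^{-1}e_m}{1+|\beta_m'|}.$$
Then $|a^-|^2\le C/N$, and
$$\sum_ja_j^-P_j=F_1-\frac{F_m}{1+|\beta_m'|}.$$
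This measure has mass at least $\gamma/(2+\gamma)\ge e^{-\lambda}/2$. □

**Theorem 3.6.** *Under* (a1) *and* (a2)*, $\mathcal R\le C\rho$.*

*Proof.* The bound $\mathcal R\le1$ is trivial, so assume $V>0$. Let $\mathcal G_0$ be a countable dense subset of $\mathcal G$. Apply (F1) and (F2) with $\mathcal C=\mathcal G_0$, $\hat F=\sum_jr_j\delta_{\xi_j}/V$, and $\zeta=V^{-1/2}$. This gives $\mathcal R\le Cd^2/V$.

Put $\Lambda:=1+4/\alpha$. We shall prove, for $k_0$ large, that
$$\mathcal R\le C\Big(\frac1k+\frac{kd}V\Big)\qquad\text{if }k_0\le k\le\frac\ell{20}, \tag{12}$$
$$\mathcal R\le C\Big(\frac1k+\frac{\lambda k^2}V\Big)\qquad\text{if }k_0\le k\le\frac1{20}\min\Big(\ell,\frac{\log(eN)}\lambda\Big). \tag{13}$$
In (12) take the largest admissible $k\le\sqrt{V/d}$. In (13) take the largest admissible $k\le(V/\lambda)^{1/3}$. If there is none, the corresponding expression in (3) is bounded below by a constant. So (12) and (13) imply the theorem.

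In both ranges $N\ge d^2e^k$, and we may assume $N\ge N_0$. In the range of (13) we also have $\gamma\ge e^{-\lambda}\ge N^{-1/4}$. Thus Lemma 3.5 applies.

*The list.* Put $\hat G^\pm:=\sum_ja_j^\pm\delta_{\xi_j}$. Let $S$ consist of those $f\in\mathcal G_0$ for which
$$f(B)\le\hat G^+(B)+1/L_k \tag{14}$$
whenever $B$ is an intersection of at most $L_k$ quadric sets. In the proof of (13), we also require
$$\hat G^-(B)-\eta\le f(B)\le\hat G^+(B)+\eta,\qquad\eta:=\frac{e^{-\lambda}}{\Lambda(n_k+1)}, \tag{15}$$
whenever $B$ is an intersection of at most $n_k$ quadric sets of rank at most $kn_k$.

Given $L_k$ members of $S$, partition $\mathbb R^d$ into cells $B_i$ according to the first index at which the density is largest. By (14),
$$\int\max_if_i=\sum_if_i(B_i)\le\sum_ja_j^++1\le\Lambda .$$
Thus (b1) holds for every outcome of the sample.

For image densities as in (b2), use the preimages of the cells on which $\tilde f_i$ is largest, and then of those on which it is smallest. These sets are admissible in (15). Summing gives
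$$\int\max_i\tilde f_i\le\Lambda,\qquad\int\min_i\tilde f_i\ge e^{-\lambda}/2-e^{-\lambda}/\Lambda\ge e^{-\lambda}/\Lambda .$$
So (b2) holds when (15) is imposed.

Choose greedily, in a fixed enumeration of $\mathcal G_0$, a maximal subset $\mathcal C$ of $S$ whose points are separated by three times the radius in Theorem 3.4. Then $\log|\mathcal C|$ is at most $Ckd$ or $C\lambda k^2$, respectively. If $S$ is empty, put $\mathcal C:=\{\varphi\}$.

*The list approximates $F_1$.* Suppose that the empirical measures in (14) and (15) deviate from their expectations by at most half the respective tolerances. By Lemma 3.5, $S$ then contains every $f\in\mathcal G_0$ sufficiently close to $F_1$.

By (F1), this supposition fails for (14) with probability at most $Cd^2L_k^4/N\le C/k$. For (15), use $d\le\sqrt N$ and $20\lambda k\le\log(eN)$. The probability of failure is at most
$$Ckd\,n_k^5e^{2\lambda}/N\le Ce^{8\lambda k}/\sqrt N\le C/k .$$
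Consequently $\mathsf E\min_{f\in\mathcal C}\mathrm{TV}(f,F_1)^2\le C/k$.

*Selection.* Apply (F2) to $\mathcal C$ and $\hat F=\sum_ja_j\delta_{\xi_j}$. These are independent. The class $\mathcal Y$ has VC dimension at most $2\log_2|\mathcal C|$. Now (F1), applied conditionally on $\mathcal C$, gives (12) and (13). □

### 3.4. The lower bound and the main result

Put $c_1:=\sqrt\alpha/8$. The next lemma lets the unknown components absorb a change in $F_1$.

**Lemma 3.7.** *Assume* (a2)*. Let $\mathcal F\subset\mathcal G$ be finite and $\delta$-separated in total variation, with $|\mathcal F|\ge2$. Suppose that for each $f\in\mathcal F\cup\{\varphi\}$ there are probability densities $g_f$, $h_f$ such that*
$$e^{-c_1\lambda}g_f\le f\le e^{c_1}h_f, \tag{16}$$
$$\int\frac{(f-\varphi)^2}\varphi\le\varepsilon^2,\qquad\int\frac{(g_f-g_\varphi)^2+(h_f-h_\varphi)^2}\varphi\le\eta .$$
*There is $c_2=c_2(\alpha)>0$ such that $V\varepsilon^2+N\eta\le c_2\log|\mathcal F|$ implies $\mathcal R\ge c\delta^2$.*

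*Proof.* Put $F_1:=f$ and, for $m\ge2$,
$$F_m:=\begin{cases}f+\beta_m(h_f-f),&\beta_m\ge0,\\ f+\beta_m(g_f-f),&\beta_m<0.\end{cases}$$
These functions integrate to 1. In the first case $F_m\ge(1-c_1\beta_m)f\ge f/2$. In the second case convexity gives
$$\gamma(e^{c_1\lambda}-1)\le c_1\gamma e^\lambda=c_1(e\gamma+1)\le1/2,$$
so again $F_m\ge f/2$. Thus the $F_m$ are probability densities.

The density of $\xi_j$ is
$$P_j^f=r_jf+\Big(\sum_{\beta_m\ge0}\beta_mp_j^m\Big)h_f+\Big(\sum_{\beta_m<0}\beta_mp_j^m\Big)g_f,$$
and $P_j^\varphi\ge\varphi/2$. Bounding KL by the $\chi^2$-divergence, we get
$$\sum_j\mathrm{KL}(P_j^f\|P_j^\varphi)\le C(V\varepsilon^2+N\eta)\le\tfrac1{16}\log|\mathcal F|$$
for small $c_2$. Every procedure for identifying $f\in\mathcal F$ then has maximal error probability at least $1/4$. This follows from Fano's inequality if $|\mathcal F|\ge3$, and from Pinsker's inequality if $|\mathcal F|=2$. □

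**Theorem 3.8.** *Under* (a2)*, $\mathcal R\ge c\rho$.*

*Proof.* Take integers $1\le k\le n\le d$ and $\varepsilon\in(0,1]$, and put $t:=\varepsilon/\sqrt k$. Let $\Pi$ run over the projections given by (F5), acting in the first $n$ coordinates. Let $\mathcal F$ consist of the laws $f=\mathcal N(0,(I+t\Pi)^{-1})$. With $s:=\operatorname{rank}\Pi\le k$,
$$f(x)/\varphi(x)=(1+t)^{s/2}e^{-t|\Pi x|^2/2}. \tag{17}$$
We have $\log|\mathcal F|\ge ckn$, and $\mathcal F$ is $c\varepsilon$-separated by (F6). Direct integration gives
$$\int(f-\varphi)^2/\varphi\le e^{\varepsilon^2/2}-1\le\varepsilon^2,\qquad\int f^4/\varphi^3\le e^6 .$$
If $\varepsilon^2k\le c_1^2$, then $tk\le c_1$. In that case (17) shows that $h_f:=\varphi$ is admissible in (16). Below, $c_3$ is a sufficiently small constant.

*Exact envelopes.* Let $n:=\lfloor\min(d,\lambda k)\rfloor$ and $\varepsilon^2:=c_3\min(1/k,kn/V)$. Let $\Pi_n$ be the projection onto the first $n$ coordinates. For every $f$, including $\varphi$, take $g_f:=\mathcal N(0,(I+t\Pi_n)^{-1})$. Then $f/g_f\ge(1+t)^{-n/2}\ge e^{-c_1\lambda}$. Lemma 3.7 applies with $\eta=0$ and gives
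$$\mathcal R\ge c\min\Big\{\frac1k,\ \frac{kd}V,\ \frac{\lambda k^2}V\Big\},\qquad1\le k\le d. \tag{18}$$

*An approximate lower envelope.* Suppose that $\lambda<\infty$ and $\lambda k\ge\log(eN)$. Let $n:=d$ and $\varepsilon^2:=c_3\min(1/k,kd/V)$. Put $g_\varphi:=\varphi$, and let $g_f$ be $\varphi$ conditioned on $B:=\{t|\Pi x|^2\le c_1\lambda\}$.

Since $t\le\sqrt{c_3}/k$, the Chernoff bound gives $\varphi(B^c)\le e^{-K\lambda k}$. Here $K$ can be made arbitrarily large by decreasing $c_3$. On $B$ we have $f\ge e^{-c_1\lambda/2}\varphi$, so (16) holds. We may take $\eta=2(eN)^{-K}$. Lemma 3.7 gives
$$\mathcal R\ge c\min\Big\{\frac1k,\ \frac{kd}V\Big\}\qquad\text{if }1\le k\le d\text{ and }\lambda k\ge\log(eN). \tag{19}$$
For $\lambda=\infty$ this is contained in (18).

*Two approximate envelopes.* Let $k:=n:=d$ and $\varepsilon^2:=c_3\min(1/\ell,d^2/V)$. We show that
$$\mathcal R\ge c\min\{1/\ell,\ d^2/V\}. \tag{20}$$
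If $\varepsilon^2d\le c_1^2$, this follows from (18) with $k=d$. Otherwise $t\le\varepsilon^2/c_1$. By (17), $\log(f/\varphi)$ differs from $-t(|\Pi x|^2-s)/2$ by at most $\varepsilon^2/4$. Put $B:=\{|\log(f/\varphi)|\le c_1/2\}$. Bernstein's inequality gives $\varphi(B^c)\le2e^{-c/\varepsilon^2}$, with $c$ independent of $c_3$.

Let $g_f$ and $h_f$ be the normalizations of $\varphi\mathbb I_B$ and $\varphi\mathbb I_B+f\mathbb I_{B^c}$, so that $g_\varphi=h_\varphi=\varphi$. By the Cauchy–Schwarz inequality, both normalizing constants are within $3\sqrt{\varphi(B^c)}$ of 1. Hence (16) holds for small $c_3$. The same inequality and the fourth moment bound allow us to take $\eta=Ce^{-c/(2\varepsilon^2)}$. Since $\varepsilon^2\le c_3/\ell$ and $N\le d^2e^\ell$, the ratio $N\eta/d^2$ is arbitrarily small for small $c_3$. Lemma 3.7 proves (20).

*Combining the bounds.* By (3), $\rho\le\min(1/\ell,d^2/V)+x_1+x_2$, where
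$$x_1:=\min\Big\{1,\frac{d^2}V,\sqrt{\frac dV},\Big(\frac\lambda V\Big)^{1/3}\Big\},\qquad x_2:=\min\Big\{1,\frac{d^2}V,\sqrt{\frac dV},\frac\lambda{\log(eN)}\Big\}.$$
The first term is covered by (20). If $x_i\le1/d$, then (18) with $k=d$ gives $\mathcal R\ge cx_i$.

Otherwise take $k:=\lceil1/x_i\rceil\le d$. Then $1/k\ge x_i/2$ and $kd/V\ge x_i$. For $i=1$ we also have $\lambda k^2/V\ge x_1$, and (18) applies. For $i=2$ we have $\lambda k\ge\log(eN)$, and (19) applies. □

Theorems 3.6 and 3.8 together give the main result.

**Theorem 3.9.** *There are $c,C>0$, depending only on $\alpha$ and $M$, such that for all $N$, all $d$, and all concentrations satisfying* (a1) *and* (a2)*,*
$$c\rho\le\mathcal R\le C\rho,$$
*where $\rho$ is defined by* (3)*.*

Since $V\le N$, formula (3) gives the following criterion.

**Corollary 3.10.** *Consider a sequence of problems satisfying* (a1) *and* (a2) *with fixed $\alpha$ and $M$. A uniformly consistent estimator of $F_1$ in total variation exists if and only if*
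$$\frac N{d^2}\to\infty\qquad\text{and}\qquad\min\Big\{\frac dV,\ \frac{\log(e+1/\gamma)}{\min(V,\log(eN))}\Big\}\to0 .$$
*The second condition reduces to $V/d\to\infty$ if $\gamma=0$, and to $V\to\infty$ if $\gamma$ is bounded away from zero.*

## 4. An example

Let $M=3$. Suppose that all but $n=o(N)$ respondents come, in equal numbers, from two districts with fixed vectors of positive shares $p'$ and $p''$. Assume that these vectors are distinct and that the line through them misses $(1,0,0)$. The remaining $n$ respondents come from a third fixed district off this line.

Conditions (a1) and (a2) hold for large $N$, and $V$ is of order $n$. The vector $\beta$ converges to the coefficients of the equation $\beta_2p^2+\beta_3p^3=1$ of the line. One of these is negative exactly when the second and third shares change in the same direction from $p'$ to $p''$.

Take $p'=(0.4,\,0.2,\,0.4)$, and suppose that $N/d^2\to\infty$.

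| $p''$ | limit of $\beta$ | order of $\mathcal R$ | consistency if and only if |
|---|---|---|---|
| $(0.4,\,0.4,\,0.2)$ | $(5/3,\,5/3)$ | $\min\{1,\ d^2/n,\ \sqrt{d/n}+1/\ell\}$ | $n/d\to\infty$ |
| $(0.2,\,0.35,\,0.45)$ | $(-1,\,3)$ | $\min\{1,\ d^2/n,\ n^{-1/3}+1/\ell\}$ | $n\to\infty$ |

In the second row $9p'-8p''=(2,-1,0)$, so the two large districts determine the lower envelope $F_1-F_2/2$. In neither row do they suffice by themselves, since $n=0$ gives $V=0$. In both rows the Cramér–Rao bound of Remark 2.1 is of order $d^2/n$.

The transition at $\gamma=0$ takes place on a logarithmic scale. If $\gamma=1/\log N$ and $N/d^2\to\infty$, then $V/\log\log N\to\infty$ is enough for consistency. If $\gamma\le N^{-a}$ for a fixed $a>0$, the risk has the same order as for $\gamma=0$.

## 5. Concluding remarks

Under (a1) and (a2), and for fixed $M$, the order of the minimax risk depends on the concentrations only through $V$ and $\gamma$. The first governs the classical variance bound. The second has no role in that bound, because it acts through the non-negativity of the unknown components. It decides whether the necessary variation of the concentrations grows with the dimension.

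If several components are normal, as in [11], Theorem 3.6 applies to each one for which (a1) and (a2) hold after relabelling. The lower bound is proved for the model in which all other components are unrestricted. The estimator of Section 3.3 is not computationally efficient, and we do not know what accuracy is attainable in polynomial time.
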